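# Compressed Sensing with 1D Total Variation: Moving the Square-Root Barrier by Reordering Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation minimization in one dimension needs about $\sqrt{sn}$ Gaussian measurements to recover all signals in $\mathbb R^n$ with $s$ jumps, and a single spike already costs $\sqrt n$. Genzel, März, and Seidel avoided this barrier by requiring the jumps to be well separated. We keep the difficult signals, the decoder, and the Gaussian columns, and change only the order of the columns. After one permutation, computed from the matrix alone, $s^2\operatorname{PolyLog}(n)$ measurements recover every unimodal signal with $s$ jumps away from the boundary, however narrow its peak. For fixed $s\ge2$, all signals with $s$ jumps are recovered from $n^{1/2-1/(4s-5)}\operatorname{PolyLog}(n)$ measurements. Conversely, no ordering achieves an exponent below $1/2-1/\lfloor s/2\rfloor$, even if columns may also change sign. Hence the best ordering lowers the exponent by $\Theta(1/s)$. Once $s\gtrsim\log^2 n$, every ordering needs order $\sqrt{sn}$ measurements.

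**MSC classes.** 94A12, 60D05, 52A23, 90C05.

## 1 Introduction

Compressed sensing reconstructs a structured vector $x^*\in\mathbb R^n$ from $m\ll n$ linear measurements $Ax^*$. For piecewise constant signals, the usual decoder is *total variation (TV) minimization*,

$$
\min_{x\in\mathbb R^n}\|\nabla x\|_1\quad\text{subject to}\quad Ax=Ax^*, \tag{TV}
$$

where $[\nabla x]_j=x_{j+1}-x_j$ for $1\le j<n$. We say that $A$ *recovers* $x^*$ if $x^*$ is the unique solution.

For a standard Gaussian matrix, recovering all signals with $s$ jumps takes about $\sqrt{sn}$ rows [CX15]. Genzel, März, and Seidel [GMS20] showed that this is a matter of where the jumps are: if they are well separated, order $s\log^2n$ rows suffice.

Location matters because the TV semi-norm, unlike the $\ell^1$-norm, depends on the order of the coordinates. For the same reason, (TV) depends on the order of the *columns* of $A$. Reordering them amounts to a fixed rewiring of the inputs of the sensing device. It changes neither singular values, nor coherence, nor restricted isometry constants. This suggests the following question:

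> *Given a standard Gaussian matrix, can its columns be ordered so that TV minimization overcomes the square-root barrier, even for signals with adjacent jumps? How much can the best ordering gain?*

### 1.1 Prior Art

Cai and Xu [CX15] proved that order $\sqrt{sn}\log n$ Gaussian measurements suffice for uniform recovery and that order $\sqrt{sn}$ are necessary. Sub-Gaussian matrices are treated in [KKS17], and the phase transition of a fixed signal is studied in [ZXCL16, DHA18]. The bound of [GMS20] is $\Delta^{-1}s\log^2 n$ when all constant pieces have length at least $\Delta n/(s+1)$. Guntuboyina et al. [GLCS20] obtained related bounds for denoising, in which only the end pieces and the local extrema have to be long. For a spike, no such analysis can give fewer than order $\sqrt n$ measurements (Remark 2.7).

Other matrices, such as subsampled Fourier matrices, have no barrier [CRT06, Poo15]. We know of no earlier work on what can be achieved with a given set of Gaussian columns.

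Ordering vectors so that their partial sums are small is the Steinitz problem [GS80, Ban12]; see [ANSV18] for balancing random vectors. The optimal worst-case Euclidean bound, given in the preprint [Ope26], yields centered partial sums of norm $O(m)$ for our columns. Our argument needs norm about $m/\sqrt{8\log(n/m)}$, and the constant $8$ determines the exponents. It also needs the partial sums to be nearly independent of the columns at the jumps, which a norm bound does not provide.

### 1.2 Our Contributions and Overview

1. We construct an ordering that lowers the sampling rate by a power of $n$ for every fixed $s\ge 2$. For unimodal signals, the dependence on $n$ becomes polylogarithmic (Theorem 2.2 and Corollary 2.3).
2. We prove a lower bound for all $2^nn!$ signed orderings at once. It shows that the gain of our construction in the exponent is optimal up to a constant factor (Theorem 2.4).
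3. We extend the $\sqrt{sn}$ lower bound of [CX15] to all signed orderings when $s\gtrsim\log^2n$ (Theorem 2.5).

| Signals | Given order | Best order, sufficient | Best order, necessary |
|---|---|---|---|
| one spike | $\sqrt n$ | $\operatorname{PolyLog}(n)$ | – |
| $k$ separated spikes, $k$ fixed | $\sqrt n$ | $n^{\frac12-\frac1{4k-2}}$ | $n^{\frac12-\frac1k-o(1)}$ |
| $s$ jumps, $s\ge2$ fixed | $\sqrt n$ | $n^{\frac12-\frac1{4s-5}}$ | $n^{\frac12-\frac1{\lfloor s/2\rfloor}-o(1)}$ |
| $s$ jumps, $s\gtrsim\log^2n$ | $\sqrt{sn}$ | $\sqrt{sn}$ | $\sqrt{sn}$ |

*Table 1: Sampling rates, up to logarithmic factors.*

### 1.3 Notation

We write $L=\log n$, and $\|\cdot\|$ is the Euclidean or operator norm. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$, and that on a subspace $V$ is $\gamma_V$. Densities of random columns refer to $\gamma$. The standard normal tail is $\bar\Phi$.

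The matrix $A=[a_1,\dots,a_n]$ has independent columns with law $\gamma$. A *signed reordering* of $A$ is a matrix $B=[b_1,\dots,b_n]$ with $b_j=\pm a_{\pi(j)}$ for a permutation $\pi$. It is a *reordering* if all signs are positive. Its partial sums are $S_j=b_1+\dots+b_j$, with $S_0=0$.

## 2 Main Results

We first introduce a parameter that counts narrow peaks. The upper and lower bounds follow in Subsections 2.2 and 2.3, and Subsection 2.4 explains the ideas behind them.

### 2.1 Signals with Narrow Peaks

**Definition 2.1 (Spikiness).** Let $\operatorname{supp}(\nabla x)=\{\nu_1<\dots<\nu_s\}$ and $\sigma_i=\operatorname{sign}[\nabla x]_{\nu_i}$. Put $\nu_0=0$, $\nu_{s+1}=n$, and $\sigma_0=\sigma_{s+1}=0$. The *spikiness* of $x$ is

$$
\kappa(x)=\frac14\sum_{i=1}^{s+1}\frac{(\sigma_i-\sigma_{i-1})^2}{\nu_i-\nu_{i-1}} .
$$

A close variant of this quantity appears in [GLCS20]. An interior peak or valley of width $\ell$ contributes $1/\ell$, and an end piece contributes $1/(4\ell)$. The steps of a monotone staircase contribute nothing.

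A *separated $k$-spike train* has $k$ entries equal to $\pm1$ and vanishes elsewhere, with the nonzero entries at distance at least $\sqrt n$ from each other and from both ends. It has $2k$ jumps and spikiness $k+O(k/\sqrt n)$.

### 2.2 Exact Recovery after Reordering

**Theorem 2.2 (A good ordering).** *Fix $r_0\ge1$ and let $n$ be sufficiently large. Let $1\le r\le r_0$, $1\le s\le n^{1/4}$, and*

$$
m\ge\Big(s^2+n^{\frac{r-1}{2r-1}}\Big)\log^{100}n. \tag{2.1}
$$

*There is a randomized procedure that, given $A$, returns with probability at least $1-1/n$ a reordering which recovers every $x^*$ with at most $s$ jumps and $\kappa(x^*)\le r$.*

**Corollary 2.3.** *For large $n$, each of the following holds with probability at least $1-1/n$.*

*(a) If $s\le n^{1/4}$ and $m\ge3s^2\log^{100}n$, then one reordering recovers all unimodal signals with at most $s$ jumps whose two end pieces have length at least $\log n$.*

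*(b) If $s\ge2$ is fixed and $m\ge2n^{\frac12-\frac1{4s-5}}\log^{100}n$, then one reordering recovers all signals with at most $s$ jumps.*

Indeed, the signals in (a) satisfy $\kappa\le1+1/(2L)$. In (b), some piece has length at least $n/(s+1)$, so $\kappa\le s-\frac34+\frac{s+1}{n}$. For example, the exponent for two arbitrary jumps drops from $1/2$ to at most $1/6$.

### 2.3 Lower Bounds for All Orderings

In the next two results, the permutation and the signs may depend on $A$ in any way.

**Theorem 2.4 (Few jumps).** *Fix an integer $k\ge3$ and $\eta>0$, and let $m\le n^{\frac12-\frac1k-\eta}$. With probability tending to one as $n\to\infty$, every signed reordering of $A$ fails to recover some separated $k$-spike train.*

Thus the best possible gain in the exponent lies between $1/(4k-2)$ and $1/k$ for $k$ spikes. For $s$ arbitrary jumps, it lies between $1/(4s-5)$ and $1/\lfloor s/2\rfloor$.

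**Theorem 2.5 (Many jumps).** *There are universal constants $C,c>0$ with the following property. Let $n$ be large, $C\log^2n\le s\le n/2$, and $m\le c\sqrt{sn}$. With probability at least $1-e^{-cn}$, every signed reordering of $A$ fails to recover some signal with at most $s$ jumps.*

### 2.4 The Geometry of Reordering

Recovery is governed by the walk $(S_j)$ through the convex set

$$
Y_B=\{y\in\mathbb R^m:\ \langle y,S_n\rangle=0,\ |\langle y,S_j\rangle|\le1\text{ for all }j\}.
$$

The following standard criterion is proved in Subsection 4.1.

**Lemma 2.6.** *(a) For $z$ in the range of $B$, we have $\min\{\|\nabla x\|_1:Bx=z\}=\max_{y\in Y_B}\langle y,z\rangle$.*

*(b) Suppose that $B$ is injective on the signals whose jumps are among those of $x^*$. Suppose also that some $y\in Y_B$ satisfies $\langle y,S_{\nu_i}\rangle=\sigma_i$ for all $i$, and $|\langle y,S_j\rangle|<1$ for all other $j$. Then $B$ recovers $x^*$.*

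We call a vector $y$ as in (b) a *certificate*.

**Remark 2.7 (The given order).** Let $m\le\sqrt n/17$ and $\ell=\lfloor n/(16m)\rfloor>16m$. Consider the sums of $16m$ consecutive blocks of $\ell$ columns of $A$. With probability at least $1-e^{-m/2}$, the matrix of these sums has smallest singular value at least $2\sqrt{m\ell}$. Each $y\in Y_A$ has inner product at most $2$ in modulus with each sum, so $\|y\|\le4/\sqrt\ell<1/\sqrt m$. By (a), an interior spike at $j$ is not recovered whenever $\|a_j\|\le2\sqrt m$.

**Roadmap for the upper bound.** The exponent in (2.1) has the following heuristic explanation. Choose each new column among roughly the $m$ unused columns that point most strongly against the current partial sum. Their inward component is $t\approx\sqrt{2\log(n/m)}$, which confines the walk to radius $m/(2t)$.

A certificate for spikiness $r$ has norm about $2\sqrt{r/m}$. It therefore violates a distant constraint with probability about $e^{-t^2/(2r)}\approx(m/n)^{1/r}$. There are effectively $n/m$ constraints, and about $m$ violations can be repaired. This leads to the condition $(n/m)^{1-1/r}\ll m$.

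Two difficulties remain. Every column has to be used, and the walk depends on the columns from which the certificate is built. We handle the first with the soft local times of Popov and Teixeira [PT15], and the second by a change of measure. The repair of constraints uses Šidák's inequality, in the manner of Gluskin [Glu89].

**Roadmap for the lower bounds.** For Theorem 2.4, we replace $Y_B$ by a short random list of its constraints, using the sampling argument of [Cla95, CC05]. If recovery holds, hypercontractivity forces almost every column into a very small set determined either by its predecessors or by its successors. This is too unlikely to happen for any of the $2^nn!$ signed orderings. Reading the walk in both time directions is an idea borrowed from [LZ88]. Theorem 2.5 follows from a bound on the eigenvalues of $\sum_jS_jS_j^{\mathsf T}$.

### 2.5 Limitations and Possible Refinements

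We determine the gain in the exponent only up to a constant factor. In particular, we prove no polynomial lower bound for two spikes or for $s\le5$. The power of the logarithm in (2.1) is not optimized, so Theorem 2.2 is an asymptotic statement. Measurement noise is not considered.

## 3 Conclusion and Outlook

For a bounded number of jumps, the square-root barrier depends on the order of the Gaussian columns, and for a single peak it can be removed by reordering them. For $s\gtrsim\log^2n$, it holds in every order.

We conjecture that $\frac{k-1}{2k-1}$ is the exact exponent for $k$ separated spikes. The first open case asks whether two spikes require $n^{1/3-o(1)}$ measurements in every order.

## 4 Proofs

### 4.1 Tools and Proof of Lemma 2.6

We use Gaussian concentration for Lipschitz functions, the usual bounds on extreme singular values of Gaussian matrices, and Hoeffding's inequality for U-statistics [Hoe63]. We also need the following facts.

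- **(F1)** [Šid67] The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **(F2)** [Mau91] For closed $K$ and $u>0$, we have $\gamma(K)\,\gamma\{\operatorname{dist}(\cdot,K)\ge u\}\le e^{-u^2/4}$.
- **(F3)** [Nel73] Let $P_\rho f(a)=\int f(\rho a+\sqrt{1-\rho^2}\,g)\,d\gamma(g)$, with $0<\rho<1$. For $\vartheta>1$, we have $\|P_\rho f\|_{L^\vartheta(\gamma)}\le\|f\|_{L^{1+\rho^2(\vartheta-1)}(\gamma)}$.
- **(F4)** [PT15, Sec. 4] Let $\Pi$ be a Poisson process on $\mathbb R^m\times\mathbb R_+$ with intensity $\gamma\otimes dv$, and let $h$ be a probability density. Let $\xi$ be the smallest number for which the graph of $\xi h$ contains a point $(b,v)$ of $\Pi$. Then $\xi$ is standard exponential, $b$ has density $h$, and they are independent. The other points, lowered by $\xi h$, form an independent copy of $\Pi$.

*Proof of Lemma 2.6.* The equation $B^{\mathsf T}y=\nabla^{\mathsf T}w$ means that $\langle y,S_n\rangle=0$ and $w_j=-\langle y,S_j\rangle$ for $j<n$. Hence (a) is linear programming duality.

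For (b), let $Bv=0$. Summation by parts gives $\sum_{j<n}\langle y,S_j\rangle[\nabla v]_j=0$. Therefore

$$
\|\nabla(x^*+v)\|_1\ge\sum_{j<n}\langle y,S_j\rangle[\nabla(x^*+v)]_j=\|\nabla x^*\|_1 .
$$

Equality forces $\nabla v$ to vanish off the jumps of $x^*$, and then $v=0$. ∎

### 4.2 Proof of Theorem 2.2

Additional rows only shrink the feasible set of (TV). We may thus take $m$ to be the smallest integer satisfying (2.1), so that $L^{100}\le m<n^{2/3}$. Set

$$
\varepsilon=L^{-1},\qquad\delta=L^{-3},\qquad D=\lceil L^2\rceil .
$$

Implicit constants may depend on $r_0$. A quantity is *negligible* if it decays faster than every power of $n$.

#### Step 1: A Steered Walk

We first generate a sequence $b_1,\dots,b_n$ without reference to $A$. Step 3 will realize it as a reordering.

The process has a state $X_j$, with direction $u_j=X_j/\|X_j\|$, and a counter $N$. Initially, $X_0=(m/L)e_1$ and $N=n$. As long as $N>m^{3/2}$, we run the following *stage*.

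1. Put $\lambda=N/2$ and $p=mL^{12}/\lambda$. Define $t$ by $\bar\Phi(t)=p$.

2. Fill the next positions with $\lfloor(1-\delta)\lambda\rfloor$ *steered* steps. After every $D$-th of them, insert a *leftover* step, until the number $J$ of leftovers of the previous stage is reached. The first stage has no leftover steps.
   - At a steered position $j$, draw $b_j$ with density $h_j=p^{-1}\mathbf 1\{\langle\cdot,u_{j-1}\rangle\le-t\}$. Draw an independent standard exponential $\xi_j$, and put $X_j=X_{j-1}+b_j$.
   - At a leftover position $j$, draw $b_j$ with density $q/Q$ and put $X_j=X_{j-1}+b_j-\hat\mu$. Here $q,Q,\hat\mu$ come from the previous stage.

3. Summing over the steered steps of this stage, set
$$
G=\sum_j\xi_jh_j,\qquad q=\max\{\lambda-G,\ \delta\lambda/2\},\qquad Q=\int q\,d\gamma .
$$
Draw $J\sim\operatorname{Poisson}(Q)$. Independently, draw an auxiliary Poisson process with intensity $q\gamma$, and let $\hat\mu$ be the average of its points.

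4. *Abort* if $J$ or the number of auxiliary points lies outside $[\delta\lambda/2,2\delta\lambda]$. Otherwise, decrease $N$ by $\lfloor(1-\delta)\lambda\rfloor+J$.

In the *final phase*, we append the $J$ leftovers of the last stage and then $N$ independent vectors with law $\gamma$.

Without an abort, each stage multiplies $N$ by a factor in $[0.4,0.6]$. Hence there are at most $2L$ stages, and all leftovers fit into the next stage because $\delta D=o(1)$. The final phase has at most $2m^{3/2}$ positions, and the total length is $n$. Moreover, $1/n\le p\le2L^{-38}$. Thus $t\to\infty$ uniformly, $t\le\sqrt{2L}$, and $t$ decreases from stage to stage.

#### Step 2(a): Confinement

In Step 2, we discard events of negligible probability. All indices belong to stages that are actually executed.

Given the past, every $b_j$ has density at most $n$. In particular, the one-dimensional marginals of $q/Q$ have sub-Gaussian norm $O(\sqrt L)$. Its mean $\mu$ satisfies $\|\mu\|=O(\sqrt L)$, and coordinatewise concentration gives

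$$
\|\hat\mu-\mu\|\le L^2\sqrt{m/(\delta\lambda)}\le L^4m^{-1/4}. \tag{4.1}
$$

Write $\alpha_j=-\langle X_j-X_{j-1},u_{j-1}\rangle$. The density bound and standard tail estimates also give

$$
\big|\|X_j-X_{j-1}\|^2-m\big|\le\varepsilon m,\qquad|\alpha_j|\le L,\qquad\xi_j\le L^2 .
$$

At steered steps, we have $\alpha_j\ge t$. We claim that

$$
\frac m{5L}\le\|X_j\|\le(1+5\varepsilon)\frac m{2t}. \tag{4.2}
$$

Both bounds follow from

$$
\|X_j\|^2=\|X_{j-1}\|^2-2\alpha_j\|X_{j-1}\|+\|X_j-X_{j-1}\|^2 .
$$

The norm increases whenever it is below $m/(4L)$, and one step changes it by at most $2\sqrt m$. This proves the lower bound.

If $\|X_{j-1}\|\ge R:=(1+4\varepsilon)m/(2t)$, then

$$
\|X_j\|\le\|X_{j-1}\|-\alpha_j+\frac{(1+\varepsilon)m}{2\|X_{j-1}\|}\le\|X_{j-1}\|-\alpha_j+(1-2\varepsilon)t .
$$

In this range, a steered step lowers the norm by at least $2/L$, and a leftover step raises it by at most $2L$. Any two leftover steps are separated by at least $L^2$ steered steps, and $R$ never decreases. Consequently, $\|X_j\|\le R+2\sqrt m+2L$, which proves (4.2).

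#### Step 2(b): Decorrelation of the Directions

Let $\ell_0=\lceil mL\rceil$. We show that

$$
|\langle u_i,u_j\rangle|\le L^{-15}\qquad\text{whenever }j-i\ge\ell_0. \tag{4.3}
$$

Fix $i$ and put $Z_l=\langle u_i,X_l\rangle$. For $l>i$, we have $Z_l=(1-\beta_l)Z_{l-1}+\zeta_l$, with the following coefficients.

- At a steered step, $\beta_l=\alpha_l/\|X_{l-1}\|\in[1/m,1]$ and $\zeta_l=\langle u_i,b_l+\alpha_lu_{l-1}\rangle$. Given the past, $\zeta_l$ is a centered Gaussian of variance at most one.
- At a leftover step, $\beta_l=0$ and $\zeta_l=\langle u_i,b_l-\mu\rangle+\langle u_i,\mu-\hat\mu\rangle$.

By the sub-Gaussian martingale inequality and (4.1), every sum of at most $\ell_0$ consecutive $\zeta_l$ has modulus at most

$$
L^2\sqrt{\ell_0}+\ell_0L^4m^{-1/4}\le2L^5m^{3/4}.
$$

Unroll the recursion from $j-\ell_0$ to $j$. At least half of these steps are steered, so the initial value contributes at most $me^{-L/2}\le m^{1/4}$. The $\zeta_l$ appear with nondecreasing weights in $[0,1]$. Summation by parts gives $|Z_j|\le3L^5m^{3/4}$, and (4.3) follows from (4.2) and $m\ge L^{100}$.

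#### Step 2(c): The Demand for Columns Is Almost Uniform

For a given stage, consider the overflow

$$
\Xi=\int[G-(1-\delta/2)\lambda]_+\,d\gamma .
$$

We bound it through the moment of $G$ of order $d=\lceil L^5\rceil$.

Take $l\le d$ steered positions $j_1,\dots,j_l$ at mutual distance at least $\ell_0$. By (4.3), the Gram matrix of the directions $u_{j_i-1}$ is within $\chi=2L^{-10}$ of the identity in operator norm. The corresponding Gaussian law is therefore dominated by $(\frac{1+\chi}{1-\chi})^{l/2}$ times $\mathcal N(0,(1+\chi)I_l)$. Since $\bar\Phi(t/\sqrt{1+\chi})\le p\,e^{O(\chi t^2)}$, we obtain

$$
\int h_{j_1}\cdots h_{j_l}\,d\gamma\le(1+\delta/8)^l .
$$

Now expand $G^d$ over tuples $(j_1,\dots,j_d)$. If an index is at distance less than $\ell_0$ from an earlier one, bound its factor $h$ by $1/p$. Such an index has at most $2d\ell_0$ possible values. The preceding estimate applies to the remaining indices. Using $|\sum_j\xi_j-(1-\delta)\lambda|\le2L\sqrt\lambda$, we find

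$$
\int G^d\,d\gamma\le\Big((1+\delta/8)\sum_j\xi_j+\frac{2d\ell_0L^2}{p}\Big)^d\le\big((1-3\delta/4)\lambda\big)^d ,
$$

because $2d\ell_0L^2/p\le3\lambda L^{-4}$. It follows that

$$
\Xi\le\lambda(1-\delta/4)^d\le ne^{-L^2/4}.
$$

On the discarded events, we still have $\Xi\le\sum_j\xi_j$. By Cauchy–Schwarz, $\mathbb E\,\Xi$ is negligible.

Finally, $Q=\lambda-\sum_j\xi_j+\Xi=(1+o(1))\delta\lambda$. Poisson concentration shows that an abort has negligible probability.

#### Step 3: Realization as a Reordering

Extend the columns of $A$ to an infinite i.i.d. sequence. At the beginning of a stage, take the next $\operatorname{Poisson}(\lambda)$ untouched columns and give them independent uniform heights in $[0,\lambda]$. Add independent artificial points above height $\lambda$, so as to obtain a Poisson process with intensity $\gamma\otimes dv$. It is independent of the past.

Generate the steered steps by repeated use of (F4). The points chosen are exactly those on or below the graph of $G$. As leftovers, take the points between the graphs of $G$ and $G+q$, in uniformly random order. By (F4), this construction has exactly the law described in Step 1.

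Since $G+q\ge\lambda$, every column taken for the stage is used. We check that artificial points are unlikely to be used. If $G^-$ is the curve before a steered step, the chosen point has height $G^-(b_j)+\xi_jh_j(b_j)$. Pointwise on $\mathbb R^m$, with expectations over $\xi_j$,

$$
h_j\,\mathbb P(G^-+\xi_jh_j>\lambda)=\mathbb E\big([G^-+\xi_jh_j-\lambda]_+-[G^--\lambda]_+\big).
$$

Integrate, sum over the steps, and add the leftovers. The expected number of artificial points used is then

$$
\mathbb E\int[G+q-\lambda]_+\,d\gamma=\mathbb E\,\Xi,
$$

which is negligible.

If there is no abort and no artificial point is used, then $N$ equals the number of untouched columns of $A$ after each stage. We use these columns in the final phase. Hence $B$ is a reordering of $A$, except with negligible probability.

#### Step 4: Many Vectors Satisfy All Constraints

Let $\mathcal D$ be the span of $e_1$ and all the vectors $\hat\mu$. Then $\dim\mathcal D\le2L+1$, and $S_j-X_j\in\mathcal D$ during the stages. Put

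$$
\omega=\frac{2\sqrt r\,(1+20\varepsilon)}m .
$$

We claim that, except with negligible probability, every subspace $V\perp\mathcal D$ satisfies

$$
\gamma_V\big\{g:\ \|g\|\le2\sqrt m,\ \ \omega|\langle g,S_j\rangle|\le1-\varepsilon\text{ for all }j\big\}\ge e^{-\varepsilon^2m}. \tag{4.4}
$$

Let $\ell_1=\lceil m/L^6\rceil$. Every sum of at most $\ell_1$ distinct columns of $A$ has norm at most $2\sqrt{m\ell_1}$, except with probability $(n+1)^{\ell_1}e^{-m/2}$.

Cut each stage and the final phase into intervals of length $\ell_1$, allowing a shorter last one. Call the first index of each interval its *anchor*. The constraints on the $S_j$ in (4.4) follow from the three families of slabs below. We bound the sum of $-\log\gamma_V(\text{slab})$ over each family.

- For each $j$ with anchor $j'$, require $\omega|\langle g,S_j-S_{j'}\rangle|\le\varepsilon$. The standard deviation is $O(L^{-3})$, so this family contributes $o(1)$.

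- For each anchor $j$ of the final phase, require $\omega|\langle g,S_j\rangle|\le1-2\varepsilon$. As $\omega\|S_j\|\le n$, each slab has measure at least $n^{-2}$. The contribution is $O(\sqrt m\,L^7)$.

- For each anchor of a stage, require the same inequality. By (4.2), it fails with probability at most
$$
\exp\Big(-(1-O(\varepsilon))\frac{t^2}{2r}\Big)\lesssim(tp)^{1/r}\lesssim L^{13}(m/\lambda)^{1/r}.
$$
The left-hand side is less than $1/2$, and the stage has $O(\lambda L^6/m)$ anchors. All stages together contribute $O(L^{20}(n/m)^{1-1/r})$.

Condition (2.1) implies $m^{2-1/r}\ge n^{1-1/r}L^{100}$, so the last contribution is $O(mL^{-80})$. By (F1), the intersection of all slabs has measure at least $e^{-\varepsilon^2m/2}$. Subtracting $\gamma_V\{\|g\|>2\sqrt m\}\le e^{-m/2}$ proves (4.4).

#### Step 5: Decoupling a Few Columns

Fix a set $W\subset\{1,\dots,n\}$, and call its maximal intervals *windows*. Let $\mathbb P$ be the law of the process in Step 1. Define $\mathbb P_W$ by making two changes at the positions $j\in W$:

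- the vector $b_j$ is drawn from $\gamma$;
- if the step is steered, the term $\xi_jh_j$ is left out of $G$.

Under $\mathbb P_W$, the vectors $(b_j)_{j\in W}$ can be drawn in advance. The rest of the process depends on them *only through their sums over the windows*.

We claim that, on outcomes with no abort and $\max_j\xi_j\le L^2$,

$$
\frac{d\mathbb P}{d\mathbb P_W}\le e^{3|W|L^2}. \tag{4.5}
$$

Here an outcome records the $b_j$, the $\xi_j$, the counts $J$, and the auxiliary points. Fix one. The states $X_j$ and the type of each position are then the same under both rules.

A steered position contributes a factor $h_j(b_j)\le n$ to the likelihood ratio if it lies in $W$, and a factor $1$ otherwise. The last $N$ vectors contribute $1$.

For a given stage, let $q',Q'$ be computed under the modified rule. Then $q'\ge q$, and $Q'-Q$ is at most the sum of the omitted $\xi_j$. The count $J$ and the $J$ leftovers jointly contribute

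$$
e^{Q'-Q}\prod_{j\notin W}\frac{q(b_j)}{q'(b_j)}\prod_{j\in W}\frac{q(b_j)}{Q'},
$$

where the products run over these leftovers. Each factor in the first product is at most $1$, and each factor in the second is at most $2/\delta\le n$. Likewise, the auxiliary process contributes at most $e^{Q'-Q}$. The total ratio is at most $n^{|W|}e^{2|W|L^2}$, which proves (4.5).

#### Step 6: Construction of the Certificates

Fix a pattern of at most $s$ jump positions and signs, with spikiness at most $r$. Let $\ell=\lceil sL\rceil$. We define a profile $(w_j)_{j=0}^n$ with $w_{\nu_i}=\sigma_i$ as follows.

- On a piece of length at most $2\ell$, interpolate linearly.
- On a longer piece, go linearly to zero in the first $\ell$ steps, stay at zero, and go linearly to the next sign in the last $\ell$ steps.

Finally, multiply all values off the jumps by $1-1/n$. The increments $c_j=w_j-w_{j-1}$ satisfy

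$$
\|c\|\le\sqrt{4r+2s/\ell}+2/\sqrt n\le2\sqrt r\,(1+\varepsilon). \tag{4.6}
$$

Let $W$ consist of all short pieces and of the first and last $\ell$ positions of each long piece. Then $|W|\le8s^2L$, and $W$ contains $n$ and all jumps. Each window $(i,i']$ has $w_i=w_{i'}=0$. Hence $c$ belongs to the space $U$ of vectors that are supported on $W$ and sum to zero on each window.

Work under $\mathbb P_W$. Condition on the window sums and on everything other than $(b_j)_{j\in W}$. Let $V$ be the orthogonal complement of $\mathcal D$ and of all $S_i,S_{i'}$ for windows $(i,i']$. Set

$$
K=\{g\in V:\ \|g\|\le2\sqrt m,\ \omega|\langle g,S_j\rangle|\le1-\varepsilon\text{ for }j\notin W\}.
$$

Both $V$ and $K$ are now fixed, and $\dim V\ge(1-\varepsilon)m$. Since $U$ is orthogonal to the indicators of the windows, the map $\Gamma=P_VB|_U:U\to V$ is standard Gaussian. Here $P_V$ is the orthogonal projection onto $V$.

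Assume that $\gamma_V(K)\ge e^{-\varepsilon^2m}$. Fix a unit vector $v\in U$ and put $g=\Gamma v$. By (F2) and concentration of the norm, with probability at least $1-2e^{-\varepsilon^2m}$,

$$
\operatorname{dist}(g,K)\le3\varepsilon\sqrt m\qquad\text{and}\qquad\|g\|\ge(1-3\varepsilon)\sqrt m .
$$

Testing with the point of $K$ nearest to $g$ gives $\max_{y\in K}\langle y,\Gamma v\rangle\ge(1-9\varepsilon)m$.

Apply this on an $\varepsilon$-net of the unit sphere of $U$, of size at most $(3/\varepsilon)^{|W|}$, and use $\|\Gamma\|\le3\sqrt m$. With probability at least $1-e^{-\varepsilon^2m/2}$,

$$
\max_{y\in K}\langle\Gamma^{\mathsf T}y,v\rangle\ge(1-15\varepsilon)m\qquad\text{for all unit }v\in U .
$$

Thus the compact convex set $\omega\Gamma^{\mathsf T}K$ contains the centered ball of radius $2\sqrt r(1+\varepsilon)$ in $U$. By (4.6), some $y\in\omega K$ satisfies $\Gamma^{\mathsf T}y=c$.

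As $y\in V$, the vector $(\langle y,b_j\rangle)_{j\in W}$ lies in $U$, so it equals $c$. Consequently, $\langle y,S_j\rangle=w_j$ for $j\in W$, while $|\langle y,S_j\rangle|\le1-\varepsilon$ elsewhere. Hence $y$ is a certificate.

We now return to $\mathbb P$. The assumption on $\gamma_V(K)$ holds for all patterns at once by (4.4). By (4.5), and up to the negligible events already discarded, the probability that some pattern has no certificate is at most

$$
(2n+1)^s\exp\big(24s^2L^3-m/(2L^2)\big).
$$

This is negligible because $m\ge s^2L^{100}$. The injectivity required in Lemma 2.6(b) holds almost surely for all reorderings and jump sets, since $m\ge s+1$. ∎

### 4.3 Proof of Theorem 2.4

We work on the event that all singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$. Then $\|S_j\|\le2n$ for every signed reordering. Each $y\in Y_B$ satisfies $|\langle y,b_j\rangle|\le2$ for all $j$, and hence $\|y\|\le4$.

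Choose a small $\tau>0$ and a large $\vartheta>1$ such that

$$
\rho:=\frac{1+2\tau}{\sqrt k}<1,\qquad\frac{\vartheta}{1+\rho^2(\vartheta-1)}\Big(\frac2k+2\eta\Big)>2+\eta. \tag{4.7}
$$

This is possible because the fraction involving $\vartheta$ tends to $k$ as $\tau\to0$ and $\vartheta\to\infty$.

#### Step 1: Sketching the Constraints

Let $M=\lfloor n/(mL^2)\rfloor$. A *sketch* is a list $T=(v_0,\dots,v_M)$ of points of $n^{-2}\mathbb Z^m$ with norm at most $3n$. There are at most $n^{4m(M+1)}\le e^{8n/L}$ sketches. Put

$$
Y_T=\{y:\ \|y\|\le4,\ |\langle y,v_0\rangle|\le4/n,\ |\langle y,v_i\rangle|\le1+4/n\text{ for }1\le i\le M\}.
$$

Let $H_T(z)=\max_{y\in Y_T}\langle y,z\rangle$, and let $y_T(z)$ be the maximizer of least norm. The map $y_T$ is odd. Define

$$
E_T(x)=\{z:|\langle y_T(z),x\rangle|>1+\tau\},\qquad p=\frac{Lm}{M+1}\le L^3n^{-2/k-2\eta}.
$$

**Claim.** *Every signed reordering $B$ has a sketch $T$ such that $Y_T\supset Y_B$, $|\langle y,S_n\rangle|\le8/n$ on $Y_T$, and*

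$$
\gamma\big(E_T(S_j)\cup E_T(S_j-S_n)\big)\le p\quad\text{for all but }(n+1)/L\text{ indices }0\le j\le n. \tag{4.8}
$$

To prove it, round each $S_j$ to a grid point $\tilde S_j$ within distance $1/n$. Take $v_0=\tilde S_n$, and sample $v_1,\dots,v_{M+1}$ independently and uniformly from $\tilde S_0,\dots,\tilde S_n$. The first two properties hold for $T=(v_0,\dots,v_M)$.

Fix $z$, and let $y^*$ be the least-norm maximizer when all $M+1$ sampled slabs are imposed. Consider the points that satisfy the first two constraints of $Y_T$ and are better than $y^*$, meaning that they have a larger objective, or the same objective and a smaller norm. They form a convex set that misses the intersection of the sampled slabs. By Helly's theorem, it already misses the intersection of at most $m$ of them. Deleting any other slab does not change $y^*$.

By exchangeability, $y_T(z)$ violates the slab of $v_{M+1}$ with probability at most $m/(M+1)$. Integrating over $z$, we find a sketch with

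$$
\frac1{n+1}\sum_{j=0}^n\gamma\{z:|\langle y_T(z),\tilde S_j\rangle|>1+4/n\}\le\frac m{M+1}.
$$

For large $n$, the $j$-th set here contains both sets in (4.8). Markov's inequality proves the claim.

#### Step 2: Rare Steps

If $\gamma(E_T(x))\le p$, define

$$
F_T(x)=\{a:\ P_\rho\mathbf 1_{E_T(x)}(a)\ge1/(2L)\}.
$$

Otherwise, put $F_T(x)=\emptyset$. By Markov's inequality, (F3), and (4.7),

$$
\gamma(F_T(x))\le(2L)^\vartheta p^{\vartheta/(1+\rho^2(\vartheta-1))}\le n^{-2-\eta}.
$$

Call $j$ *forward rare* if $b_j\in F_T(S_{j-1})$, and *backward rare* if $b_j\in F_T(S_j-S_n)$.

Fix $\beta\in(\frac1{2+\eta},\frac12)$, a sketch, a permutation, and signs. The vector $S_{j-1}$ depends only on earlier columns, and $S_j-S_n$ depends only on later ones. Expose the columns forwards or backwards, respectively. For either kind, the probability of at least $\beta n$ rare indices is at most $2^nn^{-(2+\eta)\beta n}$.

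Since $(2+\eta)\beta>1$, we can take a union bound over all $2^nn!\,e^{8n/L}$ choices. With probability tending to one,

$$
\text{for all }B\text{ and }T,\text{ at most }2\beta n\text{ indices are rare.} \tag{4.9}
$$

#### Step 3: Recovery Makes Almost Every Step Rare

Define $c\in(0,1)$ by $1+(k-1)c=(1+2\tau)^2$. Let $g_i=\sqrt c\,g_0'+\sqrt{1-c}\,g_i'$ for $1\le i\le k$, where the $g_i'$ are independent with law $\gamma$. Then

$$
z=\frac{g_1+\dots+g_k}{(1+2\tau)\sqrt k}
$$

is standard Gaussian and has correlation $\rho$ with each $g_i$. Consider the symmetric set

$$
\Omega_T=\big\{a:\ \mathbb P\big(\langle y_T(z),a\rangle\ge2+4\tau\ \big|\ g_1=a\big)\ge1/L\big\}.
$$

With probability tending to one, the following hold for every sketch:

- **(i)** The fraction of $k$-subsets $I\subset\{1,\dots,n\}$ with $H_T(\sum_{i\in I}a_i)\ge2k$ is at most $\gamma\{H_T\ge2\sqrt k\}+L^{-1/4}$.
- **(ii)** The fraction of columns in $\Omega_T$ is at least $\gamma(\Omega_T)-L^{-1/4}$.

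Indeed, by Hoeffding's inequality each statement fails for a fixed sketch with probability at most $\exp(-2\lfloor n/k\rfloor L^{-1/2})$, and there are at most $e^{8n/L}$ sketches.

Suppose now that some $B$ recovers all separated $k$-spike trains, and let $T$ be its sketch from Step 1. All but a fraction $o(1)$ of the $k$-subsets of columns occupy separated positions in $B$. For these, Lemma 2.6(a) and $Y_T\supset Y_B$ give $H_T(\sum_{i\in I}a_i)\ge2k$. By (i), $H_T(z)\ge2\sqrt k$ with probability $1-o(1)$.

On that event, $\sum_i\langle y_T(z),g_i\rangle\ge k(2+4\tau)$, so some term is at least $2+4\tau$. The $g_i$ are i.i.d. given $g_0'$. Jensen's inequality and the definition of $\Omega_T$ therefore yield

$$
(1-\gamma(\Omega_T))^k\le\mathbb P(g_1,\dots,g_k\notin\Omega_T)\le k/L+o(1).
$$

By (ii) and symmetry, $b_j\in\Omega_T$ for all but $o(n)$ indices.

Take such an index for which (4.8) holds at $j-1$ and at $j$. Since $b_j=(S_j-S_n)-S_{j-1}+S_n$, the inequality $\langle y_T(z),b_j\rangle\ge2+4\tau$ implies $z\in E_T(S_{j-1})\cup E_T(S_j-S_n)$. Hence

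$$
P_\rho\mathbf 1_{E_T(S_{j-1})}(b_j)+P_\rho\mathbf 1_{E_T(S_j-S_n)}(b_j)\ge1/L,
$$

and $j$ is rare. Thus $n-o(n)$ indices are rare, contradicting (4.9). ∎

**Remark 4.1 (Sign changes alone).** If the order is fixed, the factor $n!$ disappears from Step 2, and $\gamma(F_T(x))\le n^{-\eta}$ suffices with $\beta=1/3$. The same proof then gives failure for all $k\ge2$ and $m\le n^{1/2-\eta}$. Sign changes alone therefore give no polynomial gain for these signals.

### 4.4 Proof of Theorem 2.5

For small $c$, we have $m\le n/16$. The singular values of $A$ then lie in $[\sqrt n/2,2\sqrt n]$, except with probability exponentially small in $n$. For a signed reordering, let

$$
\Sigma=\frac1n\sum_{j=1}^nS_jS_j^{\mathsf T},
$$

with eigenvalues $\lambda_1\le\dots\le\lambda_m$. For each $\ell\ge1$,

$$
4\Sigma\succeq\frac1n\sum_{j=\ell}^n(S_j-S_{j-\ell})(S_j-S_{j-\ell})^{\mathsf T}. \tag{4.10}
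$$

Taking $\ell=1$ gives $\lambda_1\ge1/16$.

#### Step 1: An Eigenvalue Bound for All Orderings

Fix $d\le m$, and suppose that

$$
\ell:=\Big\lfloor\min\Big\{\frac n{32m},\frac d{128L}\Big\}\Big\rfloor\ge1 .
$$

Put $N=\lfloor n/\ell\rfloor-1\ge n/(2\ell)$. For $0\le i<\ell$, form $N$ consecutive block sums of length $\ell$, starting after position $i$. Divided by $\sqrt\ell$, they are the columns of an $m\times N$ matrix $G_i$. For a fixed permutation and fixed signs, $G_i$ is standard Gaussian.

Consider $\min_P\|PG_i\|_F$, where $P$ ranges over the orthogonal projections of rank $d$. This is a $1$-Lipschitz function of $G_i$. Its mean is at least $\sqrt d$ times the expected smallest singular value, hence at least $\sqrt d(\sqrt N-\sqrt m)$. Except with probability $e^{-2nL}$,

$$
\min_P\|PG_i\|_F\ge\sqrt d(\sqrt N-\sqrt m)-2\sqrt{nL}\ge\tfrac12\sqrt{dN}.
$$

A union bound covers all signed reorderings and all $d$ and $i$.

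Let $P$ project onto the first $d$ eigenvectors of $\Sigma$. By (4.10),

$$
d\lambda_d\ge\operatorname{tr}(P\Sigma)\ge\frac\ell{4n}\sum_{i=0}^{\ell-1}\|PG_i\|_F^2\ge\frac{d\ell}{32}.
$$

Together with $\lambda_1\ge1/16$, this gives $1/\lambda_d\lesssim m/n+L/d$ for every $d$. Therefore

$$
\operatorname{tr}\Sigma^{-1}\lesssim m^2/n+L^2. \tag{4.11}
$$

#### Step 2: A Signal That Is Not Recovered

Let $k=\lfloor s/2\rfloor$. We have $\sum_jb_j^{\mathsf T}\Sigma^{-1}b_j\le4n\operatorname{tr}\Sigma^{-1}$. There are at least $n/3$ even indices $j<n$. Choose the $k$ of them with the smallest summands.

Averaging over random signs gives a vector $x$, with entries $\pm1$ at these indices and zero elsewhere, such that

$$
(Bx)^{\mathsf T}\Sigma^{-1}Bx\le12k\operatorname{tr}\Sigma^{-1}.
$$

It has $2k\le s$ jumps and $\|\nabla x\|_1=2k$.

Every $y\in Y_B$ satisfies $y^{\mathsf T}\Sigma y\le1$. If $B$ recovers $x$, then Lemma 2.6(a) and Cauchy–Schwarz give $4k^2\le12k\operatorname{tr}\Sigma^{-1}$. By (4.11), this means $s\lesssim m^2/n+\log^2n$, which is impossible when $C$ is large and $c$ is small. ∎
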